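# A short proof of consistency and rates for frequency polygon mode estimators under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of Younso's theorems on the strong consistency and the almost sure rate of frequency polygon estimators of a density mode. The observations are real, identically distributed and strongly mixing with coefficients $O(n^{-\rho})$, $\rho>2$, and their bivariate densities are uniformly bounded. The density is continuous at a well separated mode, and the bin widths $b_n\to0$ satisfy a summability condition implied by Younso's conditions. We bound the error by twice the diameter of a level set of the density. Consistency follows, and so does the rate $\max\{b_n,(\log n/(nb_n))^{1/2}\}^{\beta}$ for Lipschitz densities with peak index $\beta$. The proof uses no coupling, no auxiliary independent sample and no quoted convergence theorem for density estimators. The moment assumption in the original rate theorem is not needed.

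*Keywords:* Mode estimation; Frequency polygon; Strong mixing; Level set; Almost sure rate.

## 1. Introduction

Since (Parzen, 1962), the usual way to estimate the mode of a density has been to maximize a density estimate. The search may be restricted to the observed points, as in (Devroye, 1979), (Abraham et al., 2003) and (Dasgupta and Kpotufe, 2014). The frequency polygon, analysed by (Scott, 1985), is a particularly cheap estimate to use for this purpose. Its uniform convergence is studied under strong mixing in (Carbon et al., 1997), (Yang, 2015) and (Xing et al., 2019), and under functional dependence in (Lardjane, 2022). The resulting mode estimators are treated in (Younso, 2023) for strongly mixing data, and in (Wang et al., 2025) for a class of negatively dependent data.

Let $X_1,X_2,\dots$ be real random variables with common law $\mu$, density $f$ and mode $\theta$. Write $S_n=\{X_1,\dots,X_n\}$, and let $\nu_n(B)$ be the number of indices $i\le n$ with $X_i\in B$. Given a width $b_n>0$, the bins and their heights are

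$$I_{n,j}=[(j-1)b_n,\,jb_n),\qquad f_{n,j}=\frac{\nu_n(I_{n,j})}{nb_n},\qquad j\in\mathbb Z .$$

The frequency polygon is

$$f_n(x)=\Big(\frac12+j-\frac{x}{b_n}\Big)f_{n,j}+\Big(\frac12-j+\frac{x}{b_n}\Big)f_{n,j+1},\qquad j-\tfrac12\le \frac{x}{b_n}<j+\tfrac12, \tag{1.1}$$

and the indirect and direct estimators of $\theta$ are any points

$$\theta_n\in\arg\max_{\mathbb R}f_n,\qquad \hat\theta_n\in\arg\max_{S_n}f_n. \tag{1.2}$$

We reprove Theorems 4.1–4.3 of (Younso, 2023), which give the strong consistency of both estimators and the almost sure rate of $\hat\theta_n$. The argument there rests on the uniform convergence theorems of (Yang, 2015) and on results of (Abraham et al., 2003). It also compares the data with an independent "ghost" sample, in order to find an observation close enough to $\theta$. Three observations replace all of this.

1. The bin containing $\theta$ has positive height, so it already contains a suitable observation. Both estimators and all three theorems then follow from one deterministic argument about bin heights.
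2. Bins of small probability need only a crude upper bound, and they can be covered by $O(1/b_n)$ intervals between quantiles. The tails of $f$ therefore play no role.
3. The required deviation bound follows from Markov's inequality, once the exponential of each block sum is divided by its conditional expectation.

These devices have precedents. The level sets and the peak index come from (Abraham et al., 2003). Obtaining an observation near the mode from concentration of counts is in the spirit of (Dasgupta and Kpotufe, 2014), and the quantile grid is that of the classical Glivenko–Cantelli proof. Lemma 3.1 is a bound of Fuk–Nagaev type; a more general one is proved by coupling in (Rio, 2000, Theorem 6.2). The closest antecedent of our proof of that lemma is (Dedecker and Merlevède, 2016), where coupling is replaced by conditional centring of the odd and even blocks, followed by a Rosenthal inequality. We condition the exponentials of the blocks instead, a standard martingale technique (Freedman, 1975; Zhang, 2005). The covariance bound (5.1) goes back to (Ibragimov, 1962). None of these results is assumed below.

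## 2. Notations and assumptions

Let $\mathcal F_k^l$ be the $\sigma$-algebra generated by the $X_i$ with $k\le i\le l$. The strong mixing coefficients are

$$\alpha(r)=\sup_{k\ge1}\ \sup_{E\in\mathcal F_1^k,\ E'\in\mathcal F_{k+r}^\infty}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,$$

and we assume that

$$\alpha(r)=O(r^{-\rho})\quad\text{for some }\rho>2. \tag{2.1}$$

Stationarity is not required. Put

$$h=f(\theta),\qquad N_n=\frac{nb_n}{\log n},\qquad A(\epsilon)=\{x: f(x)>h-\epsilon\}.$$

Throughout, $f$ is continuous at $\theta$. The hypotheses keep the labels of (Younso, 2023).

**H1.** $b_n\to0$ and $N_n\to\infty$.

**H2.** There is $M>0$ such that, for all $i\ne i'$, the pair $(X_i,X_{i'})$ has a density $f_{i,i'}$ with $|f_{i,i'}(x,y)-f(x)f(y)|\le M$ for all $x,y$.

**H3.** $\sup_{|x-\theta|\ge\delta}f(x)<h$ for every $\delta>0$.

**H5.** $f$ is Lipschitz with constant $C$.

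**H7.** There are $L,\beta>0$ such that $\operatorname{diam}A(\epsilon)\le L\epsilon^\beta$ for all sufficiently small $\epsilon>0$. The exponent $\beta$ is called the peak index.

Under H3 we have $f\le h$ and $h>0$. The two remaining hypotheses of that paper are not assumed here. They are H4, that $\operatorname{diam}A(\epsilon)\to0$ as $\epsilon\to0$, and H6, that $\mathbb E|X_1|^{2/T}<\infty$ for some $T>0$.

Our condition on the bin widths is

$$\sum_{n\ge2} b_n^{-2}N_n^{-(\rho-1)/2}<\infty. \tag{2.2}$$

The conditions (4.1) and (4.2) of (Younso, 2023) state that, for some $\xi>0$,

$$n^{T+1}\,b_n^{-2}N_n^{-(\rho-1)/2}\,\log n\,(\log\log n)^{1+\xi}\longrightarrow0, \tag{2.3}$$

with $T=0$ for consistency and with the $T$ of H6 for the rate. Both imply (2.2), because $\sum_{n\ge3} 1/(n\log n(\log\log n)^{1+\xi})$ converges.

Finally, under (2.1) and H2, set

$$\kappa=h+2\sqrt M\sum_{r\ge1}\sqrt{\alpha(r)}<\infty,\qquad \eta_n=\frac{\kappa+18}{\sqrt{N_n}},\qquad \omega_n=\sup_{|x-\theta|\le2b_n}\big(h-f(x)\big).$$

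Under H1, both $\eta_n$ and $\omega_n$ tend to $0$.

## 3. Preliminaries

The first lemma controls the number of observations in a single set.

**Lemma 3.1.** *Let $1\le p\le n$ be integers. Cut $\{1,\dots,n\}$ into consecutive blocks $D_1,\dots,D_q$ of length $p$, the last possibly shorter. For a Borel set $B$, put*

$$W_k=\sum_{i\in D_k}\big(\mathbf 1_B(X_i)-\mu(B)\big),\qquad v(B)=\sum_{k=1}^q\mathbb EW_k^2 .$$

*Then, for every $x>0$,*

$$\mathbb P\Big(|\nu_n(B)-n\mu(B)|>\frac{v(B)}p+3px\Big)\le4e^{-x}+\frac{11\,n\,\alpha(p)}{px}.$$

The second lemma controls all the bins at once. Let $m_{n,j}=\mu(I_{n,j})/b_n$ be the average of $f$ over $I_{n,j}$. Call the bin *heavy* if $m_{n,j}>h/8$, and *light* otherwise.

**Lemma 3.2.** *Assume H1–H3, (2.1) and (2.2). Almost surely, for all sufficiently large $n$,*

$$|f_{n,j}-m_{n,j}|\le\eta_n\ \text{ for every heavy bin},\qquad f_{n,j}\le \frac h2+\eta_n\ \text{ for every light bin}. \tag{3.1}$$

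## 4. Main results

The following bound holds for every choice of the maximizers in (1.2).

**Theorem 4.1.** *Assume H1–H3, (2.1) and (2.2). Almost surely, for all sufficiently large $n$,*

$$\max\big\{|\theta_n-\theta|,\ |\hat\theta_n-\theta|\big\}\le2\operatorname{diam}A(\omega_n+3\eta_n).$$

Its first consequence contains Theorems 4.1 and 4.2 of (Younso, 2023).

**Theorem 4.2.** *Assume H1–H3, (2.1) and (2.2). Then $\theta_n\to\theta$ and $\hat\theta_n\to\theta$ almost surely.*

The second contains Theorem 4.3 of that paper.

**Theorem 4.3.** *Assume H1–H3, H5, H7, (2.1) and (2.2), and let $\psi_n=\max\{b_n,(\log n/(nb_n))^{1/2}\}$. Then, almost surely,*

$$|\hat\theta_n-\theta|=O(\psi_n^\beta)\qquad\text{and}\qquad|\theta_n-\theta|=O(\psi_n^\beta).$$

**Remark 1.** For $b_n=(\log n/n)^{1/3}$, the terms of (2.2) are $(\log n/n)^{\rho/3-1}$. Under the other hypotheses of Theorem 4.3, the rate $(\log n/n)^{\beta/3}$ thus holds whenever $\rho>6$, with no moment assumption. For the same widths, (2.3) requires $\rho>6+3T$.

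**Remark 2.** (Younso, 2023) also states two bounds involving expectations and an asymptotic normality result. These are separate from the almost sure theorems, and we make no claim about them.

## 5. Proofs

**Proof of Lemma 3.1.** Let $\mathcal G_k=\mathcal F_1^{(k-2)p}$ for $k\ge3$, and let $\mathcal G_1$ and $\mathcal G_2$ be trivial. Define

$$Z_k=e^{W_k/p},\qquad U_k=\mathbb E(Z_k\mid\mathcal G_k),\qquad R_k=(U_k-\mathbb EZ_k)^+ .$$

Since $|W_k|\le p$, both $Z_k$ and $U_k$ lie in $[1/e,e]$. The event $E=\{U_k>\mathbb EZ_k\}$ belongs to $\mathcal G_k$, while $Z_k$ depends only on the $X_i$ with $i>(k-1)p$. Hence

$$\mathbb ER_k=\operatorname{cov}(\mathbf 1_E,Z_k)=\int_0^e\operatorname{cov}\big(\mathbf 1_E,\mathbf 1_{\{Z_k>u\}}\big)\,du\le e\,\alpha(p). \tag{5.1}$$

Using $\mathbb EW_k=0$ and $e^u\le1+u+u^2$ for $|u|\le1$, we also have

$$\log U_k\le U_k-1\le\mathbb EZ_k-1+R_k\le p^{-2}\,\mathbb EW_k^2+R_k .$$

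Let $\Pi_0$ and $\Pi_1$ be the products of the ratios $Z_k/U_k$ over even and odd $k$, respectively. Within each product, the factors preceding $Z_k/U_k$ are $\mathcal G_k$-measurable, and $\mathbb E(Z_k/U_k\mid\mathcal G_k)=1$. Conditioning successively from the last factor gives $\mathbb E\Pi_0=\mathbb E\Pi_1=1$. Now

$$\frac1p\sum_kW_k=\log\Pi_0+\log\Pi_1+\sum_k\log U_k\le\frac{v(B)}{p^2}+\log\Pi_0+\log\Pi_1+\sum_kR_k .$$

By Markov's inequality and (5.1), the last three terms exceed $x$ with probabilities at most $e^{-x}$, $e^{-x}$ and $eq\alpha(p)/x$, respectively. The same argument applies to $-W_k$. Since $\sum_kW_k=\nu_n(B)-n\mu(B)$ and $2eq\le4en/p\le11n/p$, the lemma follows. □

**Proof of Lemma 3.2.** Write $b=b_n$, $N=N_n$ and $\tau=hb/8$. Each heavy bin has probability greater than $\tau$, so there are at most $1/\tau$ of them. To cover the light bins, let $F$ be the distribution function of $X_1$ and put

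$$B_l=\{y:\ l\tau\le F(y)\le(l+2)\tau\},\qquad l=0,1,\dots,\lfloor1/\tau\rfloor .$$

Since $F(X_1)$ is uniform on $[0,1]$, we have $\mu(B_l)\le2\tau$. The function $F$ increases by at most $\tau$ across a light bin. A light bin with left endpoint $a$ is therefore contained in $B_l$ for $l=\lfloor F(a)/\tau\rfloor$.

Apply Lemma 3.1 to the heavy bins and to the sets $B_l$, which are $O(1/b)$ sets in all, with

$$p=\lceil\sqrt N\,\rceil,\qquad x=3\log n .$$

For large $n$, H1 gives $\sqrt N\le p\le2\sqrt N$, $p\le n$ and $1/b\le n$. As $n/\log n=N/b$, the sum of the exceptional probabilities is

$$O\Big(\frac1b\Big(n^{-3}+\frac Nb\,p^{-\rho-1}\Big)\Big)=O\big(n^{-2}+b^{-2}N^{-(\rho-1)/2}\big).$$

This is summable in $n$ by (2.2). Also $3px/(nb)=9p/N\le18/\sqrt N$. By the Borel–Cantelli lemma, almost surely for all large $n$, each of these sets $B$ satisfies

$$\frac{|\nu_n(B)-n\mu(B)|}{nb}\le\frac{v(B)}{pnb}+\frac{18}{\sqrt N}. \tag{5.2}$$

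It remains to bound $v(B)$.

If $B$ is a heavy bin, each $\mathbf 1_B(X_i)$ has variance at most $hb$. For $r\ge1$, H2 and the definition of $\alpha$ give

$$\big|\operatorname{cov}\big(\mathbf 1_B(X_i),\mathbf 1_B(X_{i+r})\big)\big|\le\min\{Mb^2,\alpha(r)\}\le b\sqrt{M\alpha(r)} .$$

Thus $\mathbb EW_k^2\le\kappa b|D_k|$ and $v(B)\le\kappa nb$. The right side of (5.2) is then at most $\eta_n$, which is the first part of (3.1).

If $B=B_l$, the Cauchy–Schwarz inequality gives $\mathbb EW_k^2\le|D_k|^2\mu(B)$, so $v(B)\le pn\mu(B)$. By (5.2),

$$\frac{\nu_n(B_l)}{nb}\le\frac{2\mu(B_l)}b+\eta_n\le\frac h2+\eta_n .$$

Every light bin lies in some $B_l$, so the second part of (3.1) follows. □

**Proof of Theorem 4.1.** Put $\epsilon_n=\omega_n+3\eta_n$, which tends to $0$. By Lemma 3.2, it suffices to prove the bound whenever (3.1) holds and $\epsilon_n<h/2$. The only property of (1.1) we need is that $f_n(x)$ is a convex combination of the heights of two bins: the bin containing $x$ and one of its neighbours. Both lie in $[x-2b_n,x+2b_n]$.

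The bin containing $\theta$ and its two neighbours lie in $[\theta-2b_n,\theta+2b_n]$, where $f\ge h-\omega_n>h/2$. They are therefore heavy, and by (3.1) their heights are at least $h-\omega_n-\eta_n>0$. In particular, the bin containing $\theta$ contains some $X_i$ with $i\le n$, and $f_n(X_i)\ge h-\omega_n-\eta_n$.

Let $t$ be either $\theta_n$ or $\hat\theta_n$. In both cases $f_n(t)\ge f_n(X_i)$. Hence some bin $I_{n,j}\subset[t-2b_n,t+2b_n]$ has height

$$f_{n,j}\ge h-\omega_n-\eta_n>\frac h2+\eta_n .$$

By (3.1), this bin is heavy and $m_{n,j}\ge h-\omega_n-2\eta_n>h-\epsilon_n$. Since $m_{n,j}$ is the average of $f$ over the bin, the bin contains a point of $A(\epsilon_n)$. As $\theta\in A(\epsilon_n)$, we obtain

$$|t-\theta|\le2b_n+\operatorname{diam}A(\epsilon_n).$$

Finally, $A(\epsilon_n)$ contains $[\theta-2b_n,\theta+2b_n]$, so $2b_n\le\operatorname{diam}A(\epsilon_n)$. □

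**Proof of Theorem 4.2.** Fix $\delta>0$. By H3, $A(\epsilon)\subset(\theta-\delta,\theta+\delta)$ for all sufficiently small $\epsilon$. Thus $\operatorname{diam}A(\omega_n+3\eta_n)\to0$, and Theorem 4.1 applies. □

**Proof of Theorem 4.3.** By H5, $\omega_n\le2Cb_n$, so $\omega_n+3\eta_n\le(2C+3\kappa+54)\psi_n$. By Theorem 4.1 and H7, almost surely for all large $n$, both errors are at most $2L(2C+3\kappa+54)^\beta\psi_n^\beta$. □
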